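\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\rank}{\mathop{\bf rank}}
\newcommand{\gap}{\mathop{\bf gap}}
\newcommand{\vol}{\mathop{\bf vol}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Learning Multilevel Factor Models to Small Per-Feature Loss\\
with Unknown Hierarchy and Few Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a zero mean Gaussian multilevel factor model on $n$ features whose hierarchy, rank allocation, and loadings are all unknown. We are given only upper bounds $r$ on its multilevel low rank (MLR) rank and $\kappa$ on its condition number. We show that a number of samples polynomial in $r$, $\log n$, $\log\kappa$, and $1/\eps$ suffices to compute a model whose expected log-likelihood is within $\eps$ per feature of that of the true model. Up to a polynomial in the same quantities, the algorithm takes $O(n^2)$ time and $O(n)$ storage. No identifiability, incoherence, or eigengap condition is needed. The result extends to Gaussian graphical models of small treewidth with an unknown graph and any number of hidden variables. The fitted covariance is block diagonal after a permutation, with blocks of size $O((r\log\kappa/\eps)^2)$, and it need not reproduce the true hierarchy. The degree of the polynomial is large.
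\end{abstract}

\section{Introduction}
A multilevel factor model explains the covariance of $n$ features by factors attached to the groups of a hierarchical partition. Parshakova, Hastie, and Boyd~\cite{PHB} fit such models by an expectation-maximization (EM) algorithm with linear cost per iteration. They take the hierarchy and the rank allocation as given, and they end by asking how to find these without forming dense matrices.

Two aspects of their setting make the question hard. First, the number of samples $N$ is far below $n$. Their largest example has $n=280{,}535$ and $N=500$. Second, factor models are badly conditioned. One global factor with unit loadings and unit noise already gives condition number $\kappa=n+1$. A sample bound that is polynomial in $n$ or in $\kappa$ therefore says little about such data.

We show that neither dependence is needed. When the model is correctly specified and has MLR-rank at most $r$, an efficient algorithm that is not told the hierarchy comes within $\eps$ per feature of the best expected log-likelihood, using $(r\log(n\kappa)/\eps)^{O(1)}$ samples.

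\subsection{Prior work}
\paragraph{Finding a hierarchy.}
MLR matrices were introduced in~\cite{PHDB}, along with heuristics for partitioning and rank allocation. Qiao, Chen, and Ying~\cite{QCY} prove that a hierarchical factor structure is identifiable and can be estimated consistently under regularity conditions. Latent trees can be recovered from few samples under quantitative conditions on the correlations along their edges~\cite{CTAW,ACH}. For latent tree Ising models, \cite{CDDK} learns the distribution without such conditions, from polynomially many samples in $n$.

\paragraph{Structured covariance estimation.}
Sparse plus low rank estimators rely on identifiability conditions~\cite{CPW}, or on pervasive factors and a well conditioned residual~\cite{FLM}. Armstrong, Damle, and Otto~\cite{ADO} estimate hierarchical covariance matrices from few samples. They use a known spatial geometry and a smoothness assumption.

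\paragraph{Ill-conditioned Gaussian models.}
Fully observed graphical models of degree $d$ can be learned with no dependence on $\kappa$ in time $n^{O(d)}$~\cite{MVL}. Kelner, Koehler, Meka, and Moitra~\cite{KKMM} obtain polynomial time for attractive and walk-summable models. In sparse regression, ill conditioning can be overcome when a dependency graph of small treewidth is known~\cite{KKMR1}, or when the covariance is diagonal plus low rank~\cite{KKMR2}. Narasimhan and Bilmes~\cite{NB} learn fully observed models of treewidth $w$ by minimizing mutual information, in time $n^{O(w)}$. We know of no published polynomial time method that handles all multilevel factor models with a sample size polylogarithmic in $n$ and $\kappa$.

\paragraph{Techniques.}
Our algorithm combines several known ideas. It uses block conditional approximations of the likelihood, as in Vecchia~\cite{Vecchia}. It weakens dependence by conditioning on random variables of the model, which is known as pinning~\cite{Montanari,RT}. It cuts graphs by expander decomposition~\cite{SW}, and it cuts small sets by the random weight method of Svitkina and Fleischer~\cite{SF}. Levi and Ron~\cite{LR} also alternate between enlarging and splitting groups, in order to partition minor-free graphs. The sparse bases in \S\ref{s-link} are related to the preconditioners of~\cite{KKMR1}.

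\subsection{Our contribution}
\begin{enumerate}
\item We give an algorithm that learns any Gaussian multilevel factor model to loss $\eps$ per feature, given only the bounds $r$ and $\kappa$ (Theorem~\ref{t-main}). For polylogarithmic $r$ and $1/\eps$ and polynomial $\kappa$, it uses polylogarithmically many samples, nearly linear storage, and nearly quadratic time.
\item We show that whenever a partition into small groups has a large loss, greedy regression detects a part of that loss which does not depend on the size of the groups (Lemma~\ref{l-link}).
\item We show that a model made of overlapping sparse regressions can be turned back into a partition into small groups at a small additive loss (Lemmas~\ref{l-regroup} and~\ref{l-split}). Errors therefore do not compound across iterations. This is the source of the logarithmic dependence on $\kappa$.
\end{enumerate}
The exponent in our sample bound is very large, and we have not tried to reduce it. The result concerns what is possible in polynomial time. We do not propose the parameter values below for practical use.

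\section{Multilevel factor model}
\subsection{Model}
We use the model of~\cite{PHB}. The features $[n]=\{1,\ldots,n\}$ carry $L$ nested partitions, the last of which consists of singletons. Each group on level $l<L$ has $r_l$ factors, which load only on the features of that group. Then $y\sim\mathcal N(0,\Sigma)$, with
\[
\Sigma=F_1F_1^T+\cdots+F_{L-1}F_{L-1}^T+D,
\]
where $D$ is positive diagonal and, after a common reordering of the features, each $F_l$ is block diagonal with $r_l$ columns per block. The MLR-rank is $r_1+\cdots+r_{L-1}+1$. We use only two consequences of its being at most $r$.
\begin{enumerate}
\item[(P1)] $\Sigma=GG^T$ for a matrix $G$ with at most $r$ nonzero entries in each row.
\item[(P2)] There is an order of the features such that $\rank\Sigma_{U,[n]\setminus U}\le r$ for every prefix $U$.
\end{enumerate}
For (P1), take $G=[F_1~\cdots~F_{L-1}~D^{1/2}]$. For (P2), take an order in which all groups are contiguous, so that a prefix splits at most one group per level. We call this the \emph{true order}. The algorithm does not know it.

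\subsection{Problem setting}
We observe independent samples $y_1,\ldots,y_N$. The loss of an estimate $\hat\Sigma$ is its shortfall in expected log-likelihood on a new sample,
\[
\KL(\Sigma\|\hat\Sigma)=\tfrac12\left(\Tr(\hat\Sigma^{-1}\Sigma)-n+\log\det\hat\Sigma-\log\det\Sigma\right).
\]
Estimating the variances of $n$ independent features already costs order $n/N$. When $N\ll n$ the natural quantity is therefore the loss per feature.

Throughout, $n\ge2$, $r\ge1$, $\kappa\ge3$, and $0<\eps\le1$. We say that $\Sigma$ has \emph{condition at most $\kappa$} if $I\preceq\Sigma\preceq\kappa I$ after some rescaling of the individual features. We count operations on real numbers, including logarithms and square roots, at unit cost.

\begin{theorem}\label{t-main}
There are absolute constants $C_0,c$ and a randomized algorithm with the following property. Let $\Sigma$ have condition at most $\kappa$ and satisfy {\rm(P1)} and {\rm(P2)}, as every multilevel factor model of MLR-rank at most $r$ does. Put
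\[
u=\lceil C_0\,r\log(n\kappa)/\eps\rceil .
\]
Given $r,\kappa,\eps$ and $N\ge u^c$ samples from $\mathcal N(0,\Sigma)$, the algorithm runs in time $O(n^2u^c)$ with storage $O(nu^c)$. With probability at least $1-1/n$ it returns $\hat\Sigma$ such that
\[
\KL(\Sigma\|\hat\Sigma)\le\eps n .
\]
Up to a permutation, $\hat\Sigma$ is block diagonal with blocks of size at most $b_0=\lceil(500\,r\log\kappa/\eps)^2\rceil$.
\end{theorem}

The output is itself a multilevel factor model of MLR-rank at most $b_0$: move the smallest eigenvalue of each block into $D$. Some dependence of $N$ on $n$ is unavoidable, since $\Omega(\log n)$ samples are needed even for constant $r$, $\kappa$, and $\eps$; see \S\ref{a-lower}.

\begin{corollary}\label{c-tw}
Let $y\in\reals^n$ be the observed part of a nondegenerate zero mean Gaussian graphical model with an unknown graph of treewidth at most $w$ and any number of hidden variables. If the covariance of $y$ has condition at most $\kappa$, then Theorem~\ref{t-main} applies with $r=(w+1)\lfloor1+\log_2n\rfloor$.
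\end{corollary}
We verify (P1) and (P2) for these models in \S\ref{a-tw}.

\subsection{Information notation}
The loss and the partitions found by the algorithm do not change when features are rescaled. So in the analysis we assume $I\preceq\Sigma\preceq\kappa I$. Put $\beta=\log\kappa\ge1$. For disjoint sets $A,A',T\subseteq[n]$ define
\[
h(A)=\log\det\Sigma_{A},\qquad h(A\mid T)=h(A\cup T)-h(T),
\]
\[
\MI(A;A'\mid T)=h(A\mid T)+h(A'\mid T)-h(A\cup A'\mid T),
\]
where $\Sigma_A$ is the principal submatrix and $h(\emptyset)=0$. Thus $\MI$ is twice the conditional mutual information.

\begin{remark}\label{r-facts}
We use the following standard facts.
\begin{enumerate}
\item We have $0\le h(A\mid T)\le\beta|A|$, and $h(A\mid T)$ does not increase when $T$ grows.
\item If $\rho_i$ are the canonical correlations between $y_A$ and $y_{A'}$ given $y_T$, then
\[
\MI(A;A'\mid T)=-\sum_i\log(1-\rho_i^2)\ge\sum_i\rho_i^2 .
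\]
This quantity does not decrease when $A$ or $A'$ grows.
\item Each $1-\rho_i^2$ is a ratio of two conditional variances of the same linear combination, so it is at least $1/\kappa$. With (P2) this gives, for every prefix $U$ of the true order and every set $T$,
\begin{equation}\label{e-budget}
\MI(T\cap U;T\setminus U)\le r\beta .
\end{equation}
\end{enumerate}
\end{remark}

The \emph{gap} of a partition $\cP$ of $[n]$ is
\[
\gap(\cP)=\sum_{V\in\cP}h(V)-h([n]).
\]
If $\hat\Sigma$ is block diagonal with respect to $\cP$, then
\begin{equation}\label{e-kl}
2\,\KL(\Sigma\|\hat\Sigma)=\gap(\cP)+2\sum_{V\in\cP}\KL(\Sigma_V\|\hat\Sigma_V).
\end{equation}
Our task is therefore to find a partition with small groups and a small gap.

\section{Fitting method}
\subsection{Outline}\label{s-outline}
We start from the partition into singletons. Each iteration takes a partition into groups of size at most $b$ and applies three steps.
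\begin{enumerate}
\item \emph{Link.} Regress each group on a few earlier groups, chosen greedily.
\item \emph{Regroup.} Find a new partition, with groups of size at most $m\gg b$, whose likelihood is almost that of these regressions.
\item \emph{Split.} Cut the new groups down to size at most $b$.
\end{enumerate}
After $\lceil2\beta/\gamma\rceil$ iterations we split once more, down to size $b_0$. We return the block diagonal matrix formed by the sample covariances of the final groups. The parameters are the following fixed powers of $u$:
\begin{equation}\label{e-par}
\gamma=u^{-13},\quad b=\frac{u^2}{\gamma^2},\quad B=\frac{ub^2}{\gamma},\quad
\phi=\frac{\gamma}{u^7B^2},\quad k=\frac{uB}{\phi^2},\quad m=\frac{u^3kB}{\gamma}.
\end{equation}
By taking $C_0$ large, we may assume that $u$ exceeds any fixed multiple of $r\beta/\eps$, of $\log n$, and of $\log u$.

\paragraph{Example.}
The second step has to do more than merge old groups. Suppose that very strong global factors hide weaker local ones. The first groups that we form serve only to remove the global factors, and they may be unrelated to the local structure. Once that structure becomes visible, these groups must be taken apart without losing what they achieved. Conditioning on a few random features makes this possible, because those features can stand in for the global factors.

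\subsection{Use of the samples}
We use only the first $N_0=um^5$ samples, and we write $S=N_0^{-1}\sum_{i\le N_0}y_iy_i^T$. The matrix $S$ is never formed. We compute principal submatrices of size at most $m$ as they are needed. Let $\hat\MI$ be defined like $\MI$, with $S$ in place of $\Sigma$.

\begin{lemma}\label{l-sample}
With probability at least $1-1/(2n)$,
\begin{equation}\label{e-event}
\left\|\Sigma_X^{-1/2}S_X\Sigma_X^{-1/2}-I\right\|_2\le\frac1{8m^2}
\quad\mbox{for all $X$ with $|X|\le m$.}
\end{equation}
On this event, $|\hat\MI-\MI|\le1/m$ whenever at most $m$ features are involved.
\end{lemma}
\begin{proof}
Consider a standard Gaussian matrix with $N_0$ rows and at most $m$ columns. Its singular values lie within $\sqrt m+t$ of $\sqrt{N_0}$, except with probability $2e^{-t^2/2}$~\cite{DS}. There are at most $(n+1)^m$ sets $X$. A union bound with $t=O(\sqrt{m\log n})$ bounds the norm by $O(\sqrt{m\log n/N_0})$, which gives~\eqref{e-event}. Each log-determinant then has error at most $1/(4m)$, and $\MI$ is a signed sum of four of them.
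\end{proof}

In \S\ref{s-steps} we fix samples that satisfy~\eqref{e-event}. All probabilities there refer to the random choices of the algorithm.

\section{One iteration}\label{s-steps}
\subsection{Link step}\label{s-link}
Let $\cP=\{V_1,\ldots,V_p\}$ be the current partition, in any order. For each $j$, start with $P_j=\emptyset$. While some $V_i$ with $i<j$, not yet contained in $P_j$, satisfies
\[
\hat\MI(V_j;V_i\mid P_j)\ge\gamma,
\]
add its features to $P_j$. We call $E_j=V_j\cup P_j$ the $j$th \emph{family}. The \emph{gain} of the step is
\[
g=\sum_j\MI(V_j;P_j)=\sum_jh(V_j)-\sum_jh(V_j\mid P_j)\ge0.
\]
Each addition raises $\MI(V_j;P_j)$ by at least $\gamma/2$, and this quantity is at most $b\beta$. Hence $|E_j|\le b+2b^2\beta/\gamma\le B$ throughout, and every query involves at most $B+b\le m$ features.

\begin{lemma}\label{l-link}
If $\gap(\cP)\ge\eps n/2$, then $g\ge\gamma n$.
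\end{lemma}
\begin{proof}
Identify each feature with its row of the matrix $G$ in (P1), so that covariances are inner products. Let $H_A$ be the span of the rows in $A$, and let $\Pi_A$ be the orthogonal projection onto $H_A$. Choose an orthonormal basis of each $H_{V_j}$, and let $M$ be the Gram matrix of all $n$ basis vectors. For any choice of bases, $M$ has the same eigenvalues as $\Sigma_{\cP}^{-1}\Sigma$, where $\Sigma_{\cP}$ is the block diagonal part of $\Sigma$. Therefore
\[
\gap(\cP)=-\log\det M,\qquad M\succeq I/\kappa .
\]

\emph{Most basis vectors can be taken sparse.} List $V_j$ in the true order and cut it into runs of $u$ features, the last of which may be shorter. For a run $W$, consider the vectors of $H_W$ that are orthogonal to all features in earlier runs of $V_j$. By (P2), they form a subspace of codimension at most $r$ in $H_W$. For the first run the codimension is zero. These subspaces are mutually orthogonal. Take an orthonormal basis of each, and complete their union to an orthonormal basis of $H_{V_j}$.

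The completion uses at most $r|V_j|/u$ vectors, and we discard them. Every other basis vector combines at most $u$ rows of $G$, so it has at most $ru$ nonzero entries.

\emph{Most basis vectors are nearly orthogonal.} Put $\theta=u^{-2}$. By Remark~\ref{r-facts}, the sum of $\|\Pi_{P_j}x\|^2$ over the basis vectors $x$ of $H_{V_j}$ is at most $\MI(V_j;P_j)$. Discard those with $\|\Pi_{P_j}x\|>\theta^3/2$. Over all $j$, this removes at most $4g/\theta^6$ vectors.

Let $x\in H_{V_j}$ and $x'\in H_{V_i}$ be remaining vectors, with $i<j$. Then
\[
\langle x,x'\rangle=\langle\Pi_{P_j}x,x'\rangle+\langle(I-\Pi_{P_j})x,(I-\Pi_{P_j})x'\rangle .
\]
The first term is at most $\theta^3/2$ in absolute value. The second is zero if $V_i\subseteq P_j$. Otherwise the stopping rule gives $\MI(V_j;V_i\mid P_j)\le2\gamma\le\theta^6/4$, so the second term is also at most $\theta^3/2$ in absolute value. Basis vectors of the same group are orthogonal. Thus distinct remaining vectors satisfy $|\langle x,x'\rangle|\le\theta^3$.

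\emph{Conclusion.} Let $M'$ be the Gram matrix of the remaining vectors. Lemma~\ref{l-sparse}, with $s=ru$, gives $-\log\det M'\le175\,r\beta n/u$. Restoring one discarded vector multiplies the determinant by a Schur complement that is at least $1/\kappa$. Hence
\[
\gap(\cP)\le\frac{175\,r\beta n}{u}+\beta\left(\frac{rn}{u}+4u^{12}g\right)\le\frac{\eps n}{4}+4\beta u^{12}g .
\]
If $\gap(\cP)\ge\eps n/2$, it follows that $g\ge\eps n/(16\beta u^{12})\ge\gamma n$.
\end{proof}

The bound $\gamma n$ does not deteriorate as $b$ grows. This lets us take $b$ so large that splitting costs less than linking gains.

\subsection{Regroup step}\label{s-regroup}
The families can overlap in an arbitrary pattern. To separate them we use the following result of Saranurak and Wang~\cite{SW}. Here $\vol Z$ is the sum of the degrees, in the whole graph, of the vertices in $Z$.

\begin{theorem}[Expander decomposition]\label{t-sw}
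Given a graph with $e$ edges and $\phi\in(0,1)$, a randomized algorithm with running time $O(e\log^4e/\phi)$ finds, with high probability, a partition of the vertices with two properties. Only $O(\phi e\log^3e)$ edges join different parts. For every part $Z$ and every $Z'\subseteq Z$, at least $\phi\min\{\vol Z',\vol(Z\setminus Z')\}$ edges join $Z'$ to $Z\setminus Z'$.
\end{theorem}

\paragraph{Method.}
We bisect recursively. A node of the recursion is a pair $(X,T)$ of disjoint sets, where $X$ is the set to be partitioned and $T$ is the set on which we condition. The root is $([n],\emptyset)$. If $|X|\le m$, the node is a leaf and $X$ becomes a new group. Otherwise let $J=\{j\mid V_j\cap X\ne\emptyset\}$, so that $|J|\le|X|$. Repeat the following trial until it is accepted.
\begin{enumerate}
\item Draw $t$ uniformly from $\{0,\ldots,k-1\}$, and draw $j_1,\ldots,j_t$ independently and uniformly from $J$. Put
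\[
R=X\cap(E_{j_1}\cup\cdots\cup E_{j_t}),\qquad X'=X\setminus R,\qquad T'=T\cup R .
\]
\item For each $j\in J$, partition $E_j\cap X'$ into \emph{components}. Start from singletons, and merge two components $C,C'$ as long as some pair has $\hat\MI(C;C'\mid T')\ge\phi$.
\item Form a bipartite graph with one vertex for each feature of $X'$ and one vertex for each component of each family. Join each component to its features. Apply Theorem~\ref{t-sw} to this graph.
\item Accept if no part contains more than $3|X|/4$ features and at most $\phi Bu^4|X|$ edges join different parts.
\end{enumerate}
After acceptance, each feature of $R$ becomes a singleton group. Note that $|R|\le kB\le|X|/8$. We collect the parts into two sides, so that $X'=A\cup A'$ with $|A|,|A'|\ge|X|/8$. If some part has at least $|X|/8$ features, it alone forms $A$. Otherwise we add parts to $A$ until it first has that many. We then recurse on $(A,T')$ and $(A',T')$.

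A child has at most $7/8$ of the features of its parent, so the recursion has at most $1+8\log n\le u$ levels. Every conditioning set thus has at most $ukB$ features, and every query involves at most $ukB+B\le m$ features.

\begin{lemma}\label{l-accept}
Each trial is accepted with probability at least $1/4$.
\end{lemma}
\begin{proof}
Let $U$ be a prefix of the true order that contains $\lfloor|X|/2\rfloor$ features of $X$. Put $f(W)=\MI(W\cap U;W\setminus U)$. For disjoint $W$ and $E$,
\begin{align*}
f(W\cup E)-f(W)&=h(E\cap U\mid W\cap U)+h(E\setminus U\mid W\setminus U)-h(E\mid W)\\
&\ge\MI(E\cap U;E\setminus U\mid W).
\end{align*}
Imagine drawing $k$ indices, and adding the corresponding sets $E_j\cap X$ to $T$ one at a time. By~\eqref{e-budget}, the increments of $f$ sum to at most $r\beta$. Each index is uniform on $J$ and independent of the earlier ones. Averaging over $t$ gives
\begin{equation}\label{e-pin}
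\mathbf{E}\sum_{j\in J}\MI\big(E_j\cap X'\cap U;\,(E_j\cap X')\setminus U\mid T'\big)\le\frac{r\beta|J|}{k}.
\end{equation}

Suppose $U$ splits a component of family $j$. Consider the first merge in that family that produced a set split by $U$. It joined two sets on opposite sides of $U$, and their true conditional information was at least $\phi-1/m\ge\phi/2$. So the $j$th term in~\eqref{e-pin} is at least $\phi/2$.

Extend $U$ to a cut of the bipartite graph by placing each component vertex on the side of one of its features. Only families with a split component contribute edges to this cut, and each contributes at most $B$. The expected number of cut edges is therefore at most
\[
B\cdot\frac2\phi\cdot\frac{r\beta|X|}{k}=\frac{2r\beta}{u}\,\phi|X|\le\frac{\phi|X|}{16}.
\]
With probability at least $1/2$, fewer than $\phi|X|/8$ edges are cut.

Suppose this happens and the expander decomposition succeeds. Given the graph, the latter has probability at least $1/2$. A part with more than $3|X|/4$ features would have at least $|X|/8$ features on each side of $U$. Every feature of $X'$ lies in some family indexed by $J$, so it has degree at least one. Theorem~\ref{t-sw} would then give at least $\phi|X|/8$ cut edges, a contradiction. The second condition for acceptance also holds, since the graph has at most $B|X|$ edges and $\log(Bn)\le u$.
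\end{proof}

\begin{lemma}\label{l-regroup}
The partition $\cQ$ produced by the regroup step satisfies
\[
\sum_{X\in\cQ}h(X)\le\sum_jh(V_j\mid P_j)+\frac{3\gamma n}{u}.
\]
\end{lemma}
\begin{proof}
Assign to each node the value
\[
\Gamma(X,T)=\sum_jh\big(V_j\cap X\mid(P_j\cap X)\cup T\big).
\]
At the root this is $\sum_jh(V_j\mid P_j)$. Since $P_j\subseteq V_1\cup\cdots\cup V_{j-1}$, the chain rule gives $h(X\mid T)\le\Gamma(X,T)$ at every node. In particular the lemma holds if the root is a leaf, so assume that it is not.

\emph{Internal nodes.} Passing from $(X,T)$ to $(X',T')$ shrinks the first argument of each term and enlarges the conditioning set. Hence $\Gamma(X',T')\le\Gamma(X,T)$. Expanding the definitions,
\[
\Gamma(A,T')+\Gamma(A',T')-\Gamma(X',T')
=\sum_{j\in J}\Big(\MI(E_j\cap A;E_j\cap A'\mid T')-\MI(P_j\cap A;P_j\cap A'\mid T')\Big).
\]
We drop the subtracted terms and bound the others.

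If $(A,A')$ splits a component of family $j$, then some edge of that component joins different parts. There are at most $\phi Bu^4|X|$ such families, and each contributes at most $B\beta$. Together they contribute at most $\phi B^2u^5|X|=\gamma|X|/u^2$.

For any other family, subadditivity gives
\[
\MI(E_j\cap A;E_j\cap A'\mid T')\le\sum_Ch(C\mid T')-h(E_j\cap X'\mid T')=-\log\det(I+\Delta).
\]
Here $C$ runs over the components of the family, and $I+\Delta$ is the covariance of $y_{E_j\cap X'}$ given $y_{T'}$ after each component has been whitened. The diagonal blocks of $\Delta$ are zero. By the stopping rule for merges and Remark~\ref{r-facts}, every other block has squared Frobenius norm at most $2\phi$. Hence $\|\Delta\|_F^2\le2\phi B^2\le1/4$. Since $\Tr\Delta=0$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
\[
-\log\det(I+\Delta)\le2\phi B^2\le\gamma/u^2 .
\]
There are at most $|X|$ such families. Altogether,
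\[
\Gamma(A,T')+\Gamma(A',T')\le\Gamma(X,T)+2\gamma|X|/u^2 .
\]
The sets $X$ on one level are disjoint, and there are at most $u$ levels. So the values of the leaves sum to at most the value of the root plus $2\gamma n/u$.

\emph{Removing the conditioning.} At a leaf,
\[
h(X)\le h(X\mid T)+h(T)\le\Gamma(X,T)+\beta ukB .
\]
The singleton groups created at an internal node contribute at most $\beta kB$. Each leaf has more than $m/8$ features, so there are at most $8n/m$ leaves and fewer internal nodes. These terms add up to at most $16\beta ukBn/m\le\gamma n/u$.
\end{proof}

\subsection{Split step}\label{s-split}
The new groups have at most $m$ features, so their covariances are known accurately. We cut them by the method of~\cite{SF}. Let $b'\ge1$ be the target size. While some group $X$ has $|X|>b'$, repeat the following trial until it is accepted.
\begin{enumerate}
\item Draw independent uniform signs $\xi_i\in\{-1,1\}$ for $i\in X$, and let $\bar\xi$ be their mean. Put $\chi(A)=\sum_{i\in A}(\xi_i-\bar\xi)$ and $\lambda=10r\beta/\sqrt{|X|}$.
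\item Minimize $\hat\MI(A;X\setminus A)-\lambda\chi(A)$ over $A\subseteq X$.
\item If the minimum is negative, accept, and replace $X$ by $A$ and $X\setminus A$.
\end{enumerate}
The objective is submodular. It can therefore be minimized with a number of evaluations and operations that is polynomial in $|X|$~\cite{Schrijver}. It vanishes at $\emptyset$ and at $X$, so an accepted cut is nontrivial.

\begin{lemma}\label{l-split}
Each trial is accepted with probability at least $1/11$. The split step increases the gap by at most $103\,r\beta n/\sqrt{b'}$.
\end{lemma}
\begin{proof}
Let $A_0$ consist of the first $\lfloor|X|/2\rfloor$ features of $X$ in the true order. By~\eqref{e-budget}, $\hat\MI(A_0;X\setminus A_0)<2r\beta$. The variable $\chi(A_0)$ is a linear combination of independent signs, with variance
\[
\sigma^2=|A_0|\,|X\setminus A_0|/|X|\ge2|X|/9
\]
and fourth moment at most $3\sigma^4$. By symmetry and the Paley--Zygmund inequality, $\chi(A_0)\ge\sigma/2\ge\sqrt{|X|}/5$ with probability at least $3/32$. In that case the objective is negative at $A_0$.

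For every $A$ we have $\chi(A)=-\chi(X\setminus A)$, so $\chi(A)\le2\min\{|A|,|X\setminus A|\}$. Since $1/m\le\lambda$, an accepted cut increases the gap by
\[
\MI(A;X\setminus A)\le3\lambda\min\{|A|,|X\setminus A|\}.
\]
Charge $3\lambda=30r\beta/\sqrt{|X|}$ to each feature on the smaller side. The sizes $|X|$ at which a given feature is charged all exceed $b'$, and each is at most half the previous one. Its total charge is at most $(30r\beta/\sqrt{b'})\sum_{i\ge0}2^{-i/2}\le103\,r\beta/\sqrt{b'}$.
\end{proof}

\section{Convergence and complexity}
We now prove Theorem~\ref{t-main}. To bound the running time for every input, we allow at most $u^2$ trials in each loop. The algorithm reports failure if a loop ends without acceptance or a family exceeds size $B$.

\paragraph{Probability of success.}
Assume~\eqref{e-event}. Then no family exceeds size $B$. There are at most $u^{14}$ iterations, and hence at most $3nu^{14}$ trial loops in all. By Lemmas~\ref{l-accept} and~\ref{l-split}, the probability that one of them fails is at most $3nu^{14}e^{-u^2/11}\le1/(2n)$. Together with Lemma~\ref{l-sample}, this shows that with probability at least $1-1/n$, \eqref{e-event} holds and no failure occurs. We work on this event.

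\paragraph{Convergence.}
Suppose an iteration takes $\cP$ to $\cP^+$. By Lemmas~\ref{l-regroup} and~\ref{l-split},
\[
\gap(\cP^+)\le\gap(\cP)-g+\frac{3\gamma n}{u}+\frac{103\,r\beta\gamma n}{u}
\le\gap(\cP)-g+\frac{\gamma n}{2}.
\]
By Lemma~\ref{l-link}, the gap falls by at least $\gamma n/2$ whenever it is at least $\eps n/2$. Otherwise it rises by at most $\gamma n/2$. The initial gap is at most $\beta n$. After $\lceil2\beta/\gamma\rceil$ iterations the gap is therefore at most $(\eps+\gamma)n/2$. The final split to size $b_0$ adds at most $\eps n/4$, so the final gap is at most $\eps n$.

For each final group $V$, \eqref{e-event} shows that every eigenvalue $\mu$ of $S_V^{-1}\Sigma_V$ is within $1/(4m^2)$ of one. Hence $\mu-1-\log\mu\le\eps$, and $2\,\KL(\Sigma_V\|S_V)\le\eps|V|$. Now~\eqref{e-kl} gives $\KL(\Sigma\|\hat\Sigma)\le\eps n$.

\paragraph{Complexity.}
One evaluation of $\hat\MI$ from the samples takes $O(N_0m^2)=u^{O(1)}$ operations. The link step scans at most $n$ groups at most $B$ times for each group, so it takes time $n^2u^{O(1)}$. A node $(X,T)$ of the regroup step takes time $|X|u^{O(1)}$, so that step takes time $nu^{O(1)}$. The split step makes fewer than $n$ cuts, each in time $u^{O(1)}$. We store the $N_0$ samples, the families, the partitions, the recursion, and one graph with at most $Bn$ edges. This takes $nu^{O(1)}$ storage. Choosing $c$ large enough completes the proof. \qed

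\begin{remark}
The guarantee can be read in terms of prediction. For any order of the features, the gap is the sum over $i$ of the logarithm of a ratio. Its numerator is the variance of feature $i$ given the earlier features in its own group, and its denominator is the variance given all earlier features. So for all but a fraction $\sqrt\eps$ of the features, this ratio is at most $e^{\sqrt\eps}$.
\end{remark}

\section{Conclusion}
We have shown that a correctly specified Gaussian multilevel factor model can be learned to loss $\eps$ per feature without knowledge of its hierarchy or rank allocation. The sample size is polynomial in $r$, $\log n$, $\log\kappa$, and $1/\eps$, and the storage is $n$ times such a polynomial.

Only the search in the link step takes quadratic time. A model made of $n/2$ independent correlated pairs already poses a version of the light bulb problem~\cite{Valiant}, for which we know of no nearly linear time algorithm. We leave open the best exponent in the sample bound, and whether one can compete with the best multilevel factor model when the data follow none.

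\appendix
\section{Auxiliary derivations}
\subsection{Sparse and nearly orthogonal vectors}
Unit vectors with small pairwise inner products can be far from linearly independent. The next lemma shows that sparsity rules this out on average.

\begin{lemma}\label{l-sparse}
Let $Q$ have $p$ rows, each a unit vector with at most $s$ nonzero entries. Let $M=QQ^T$ and $0<\theta\le1/(2s)$. If $|M_{ij}|\le\theta^3$ for all $i\ne j$ and $M\succeq I/\kappa$, then
\[
-\log\det M\le175\,\beta s\theta p .
\]
\end{lemma}
\begin{proof}
Obtain $\tilde Q$ from $Q$ by setting to zero the entries of absolute value less than $\theta$. Then $\|Q-\tilde Q\|_F^2\le s\theta^2p$.

Let $v$ be a nonzero column of $\tilde Q$, with $d$ nonzero entries. One entry of $Q^Tv$ equals $\|v\|^2$, so
\[
\|v\|^4\le v^TMv\le(1+d\theta^3)\|v\|^2 .
\]
Thus $d\theta^2\le\|v\|^2\le1+d\theta^3$. Since $\theta\le1/2$, this gives $d\le2/\theta^2$ and $\|v\|^2\le2$. The Cauchy--Schwarz inequality, applied in each row, then gives $\|\tilde Q\|_2^2\le2s$.

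Put $\tilde M=\tilde Q\tilde Q^T$. Each of its rows has at most $2s/\theta^2$ nonzero entries, all of absolute value at most one. Hence
\[
\|\tilde Q^TQ\|_F^2=\Tr(\tilde MM)\le(1+2s\theta)p,
\]
and
\[
\|\tilde M\|_F=\|\tilde Q^T\tilde Q\|_F\le\|\tilde Q^TQ\|_F+\|\tilde Q\|_2\|Q-\tilde Q\|_F\le(1+3s\theta)\sqrt p .
\]
Since $\Tr\tilde M\ge(1-s\theta^2)p$, we get
\[
\|\tilde M-I\|_F^2\le(6s\theta+9s^2\theta^2+2s\theta^2)p\le12s\theta p .
\]

Let $\sigma_i$ and $\tilde\sigma_i$ be the ordered singular values of $Q$ and $\tilde Q$. We have $|1-\tilde\sigma_i|\le|1-\tilde\sigma_i^2|$. Mirsky's inequality~\cite{Mirsky} states that $\sum_i(\sigma_i-\tilde\sigma_i)^2\le\|Q-\tilde Q\|_F^2$. Therefore
\[
\sum_i(1-\sigma_i)^2\le24s\theta p+2s\theta^2p\le25s\theta p .
\]
Finally, $\Tr M=p$ gives $-\log\det M=\sum_i(\sigma_i^2-1-\log\sigma_i^2)$. If $\sigma_i\ge1/2$, the $i$th term is at most $3(1-\sigma_i)^2$. Otherwise it is at most $\beta\le4\beta(1-\sigma_i)^2$. In both cases it is at most $7\beta(1-\sigma_i)^2$, which proves the lemma.
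\end{proof}

\subsection{Graphical models with hidden variables}\label{a-tw}
We prove Corollary~\ref{c-tw}. A graph of treewidth at most $w$ has a separator of at most $w+1$ vertices whose removal leaves at most half of the observed vertices in each connected component. Apply this fact recursively to every component that contains an observed vertex. We obtain a rooted tree of separators with at most $\lfloor1+\log_2n\rfloor$ levels, and every observed vertex lies in one of the separators.

At each node of this tree, regress the variables of the separator on those of its ancestors, and whiten the residual. By the Markov property, the resulting vectors at different nodes are independent. Each observed variable is a linear combination of the vectors on its path to the root, which have at most $r$ entries in total. This is (P1).

Order the observed variables by a depth-first traversal of the tree. The variables in any subtree then form an interval. The subtrees split by a given prefix have their roots on one path, and only the vectors at these roots contribute to the covariance across the prefix. This is (P2).

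\section{A lower bound on the number of samples}\label{a-lower}
\begin{proposition}
Let $n$ be even. Suppose an estimator achieves $\KL(\Sigma\|\hat\Sigma)\le n/60$ with probability at least $1/2$ for every multilevel factor model of MLR-rank $2$ and condition at most $3$. Then it uses $N=\Omega(\log n)$ samples.
\end{proposition}
\begin{proof}
Let $n=2p$. For a $p\times p$ matrix $Q$ put
\[
\Sigma(Q)=\begin{bmatrix}I&Q/2\\Q^T/2&I\end{bmatrix},\qquad a=\log(4/3).
\]
If $Q$ is a permutation matrix, then $\Sigma(Q)$ consists of $p$ independent pairs with one factor each. It belongs to the stated class, and $\log\det\Sigma(Q)=-ap$. If $\|Q\|_2\le1$, concavity of the logarithm gives $\log\det\Sigma(Q)\ge-a\|Q\|_F^2$.

Suppose one matrix $\hat\Sigma$ has loss at most $n/60$ for two permutation matrices $Q,Q'$ that differ in $d$ rows. Let $\bar Q=(Q+Q')/2$, so that $\|\bar Q\|_F^2=p-d/2$. The sum of the two losses equals
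\[
2\,\KL(\Sigma(\bar Q)\|\hat\Sigma)+\log\det\Sigma(\bar Q)+ap\ge ad/2 .
\]
Hence $d\le n/(15a)\le p/2$. So any $\hat\Sigma$ is accurate for at most $2^pp^{p/2}$ of the $p!$ permutations.

Now draw $Q$ uniformly at random. Its mutual information with the samples is at most $N\,\KL(\Sigma(Q)\|I)=Nap/2$. For large $p$, Fano's inequality bounds the probability of success by
\[
\frac{Nap/2+\log2}{\log\left(p!/(2^pp^{p/2})\right)}\le\frac{Nap/2+\log2}{p\,(\frac12\log p-2)} .
\]
This is at least $1/2$ only if $N=\Omega(\log n)$.
\end{proof}

\end{document}
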